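# Uncertainty quantification for nonconvex tensor completion: A short proof by contraction in a mixed norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Poor and Chen showed that spectrally initialized gradient descent for noisy tensor completion has approximately Gaussian errors, and used this to build confidence intervals under heteroscedastic noise. Their proof compares the algorithm with $d$ leave-one-out copies of itself. We give a shorter proof that uses no auxiliary runs and covers their full range of rank, incoherence, sample size and noise. It rests on two facts: gradient descent contracts in the norm $\|\cdot\|_{2,\infty}+d^{-1/4}\|\cdot\|_{\mathrm F}$, and the truth plus an explicit linear function of the noise is nearly stationary in that norm. The only result on tensor completion that we import is the published error bound for the spectral initialization.

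## 1 Introduction

### 1.1 Tensor completion from noisy entries

Multiway data are often recorded at only a small fraction of their positions, and low-rank structure makes it possible to fill in the rest. In a basic model, the unknown is a symmetric $d\times d\times d$ tensor that is observed with noise on a set $\Omega$:
$$T^\star=\sum_{l=1}^r (u_l^\star)^{\otimes3},\qquad T^{\mathsf{obs}}_{ijk}=T^\star_{ijk}+E_{ijk},\quad (i,j,k)\in\Omega. \tag{1}$$
One wants estimates of $U^\star=[u_1^\star,\dots,u_r^\star]$ and of $T^\star$, together with error bars.

### 1.2 Review: the two-stage algorithm and its distributional theory

Write $T(U)=\sum_l u_l^{\otimes3}$ and let $p$ be the sampling rate. The algorithm of [CLPC22] computes a spectral estimate $U^0$ and then runs $t_0$ steps of
$$U^{t+1}=U^t-\eta\nabla g(U^t),\qquad g(U):=\frac1{6p}\sum_{(i,j,k)\in\Omega}\big(T(U)_{ijk}-T^{\mathsf{obs}}_{ijk}\big)^2. \tag{2}$$

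The main theorem of [CPC20] says that, up to a permutation of columns, each row of $U^{t_0}-U^\star$ is approximately Gaussian. The proof there writes the error as a term $X$, linear in the noise, plus four residual matrices. These residuals depend on the data through the entire trajectory. To bound them, the authors rerun both stages with one slice of the data replaced by its mean, once for each slice, and transfer estimates between the runs. A further self-bounding argument controls the error along the true factors.

### 1.3 Main contributions and insights

We work in the opposite direction. We show that the explicit point $Y=U^\star+X$ almost solves $\nabla g=0$, and that gradient descent must approach any such point. Both statements hold in the norm
$$\|V\|_{\mathsf{mix}}:=\|V\|_{2,\infty}+d^{-1/4}\|V\|_{\mathrm F}. \tag{3}$$
Scale the factors to have norm of order one, and let $\tau$ be the typical size of an entry of $X$.

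1. *Contraction.* Near $U^\star$ the Hessian is well conditioned, and each block row has norm $o(d^{-1/4})$ outside its diagonal block. The Frobenius term in (3) therefore absorbs the interaction between rows.
2. *Near stationarity.* A typical row of $\nabla g(Y)$ has norm $o(d^{-1/4}\tau)$. Hence $\|\nabla g(Y)\|_{\mathrm F}=o(d^{1/4}\tau)$, which the weight in (3) reduces to $o(\tau)$.

The first fact needs the weight to be large enough, and the second needs it to be small enough. Under the sample size and noise conditions of [CPC20], the weight $d^{-1/4}$ does both. No concentration inequality is applied to an iterate, so the expansion holds for all warm starts and all iteration counts at once.

Sections 2 and 3 give the model and the theorems, and Section 4 discusses earlier work. Section 5 proves the theorems from two lemmas, which are established in the appendix.

### 1.4 Notation

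For $U\in\mathbb R^{d\times r}$, $u_l$ is the $l$-th column and $U_k\in\mathbb R^r$ is the $k$-th row, written as a column vector. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. Also $\|U\|_{2,\infty}=\max_k\|U_k\|$. Sums over $i,j,k,m$ run over $\{1,\dots,d\}$.

Throughout, $d$ is large and $\lesssim$ hides constants independent of $d,r,\mu,p$ and the noise level. "With high probability" (w.h.p.) means with probability $1-O(d^{-c})$ for any prescribed $c$, on which the hidden constants may depend. Polynomially many such events may be intersected.

## 2 Models and assumptions

The setting is that of [CPC20].

**Assumption 1 (Sampling).** The set $\Omega$ is invariant under permutations of the three indices. The triples $i\le j\le k$ belong to it independently, each with probability $p$.

**Assumption 2 (Noise).** The tensor $E$ is symmetric and independent of $\Omega$. Its entries with $i\le j\le k$ are independent and centered, with variances $\sigma_{ijk}^2\in[\sigma_{\min}^2,\sigma_{\max}^2]$ and sub-Gaussian norms $O(\sigma_{\max})$. Moreover $\sigma_{\max}/\sigma_{\min}=O(1)$.

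**Assumption 3 (Incoherence and conditioning).** Let $\lambda^\star_{\min}$ and $\lambda^\star_{\max}$ be the smallest and largest of the numbers $\|u_l^\star\|^3$. Then $\kappa:=\lambda^\star_{\max}/\lambda^\star_{\min}=O(1)$, and for all $l$ and all $s\ne l$,
$$\|T^\star\|_\infty\le\sqrt{\frac{\mu}{d^3}}\|T^\star\|_{\mathrm F},\qquad \|u_l^\star\|_\infty\le\sqrt{\frac\mu d}\|u_l^\star\|,\qquad |\langle u_l^\star,u_s^\star\rangle|\le\sqrt{\frac\mu d}\|u_l^\star\|\|u_s^\star\|.$$

**Assumption 4 (Parameter range).** For a large constant $c_1$ and small constants $c_2,c_3>0$,
$$p\ge c_1\frac{\mu^4r^4\log^5d}{d^{3/2}},\qquad d^{-200}\le\frac{\sigma_{\max}}{\lambda^\star_{\min}}\le\frac{c_2\sqrt p}{\mu r^{3/2}d^{3/4}\log^2d},\qquad r\le\frac{c_3\,d^{1/6}}{\mu\log d}. \tag{4}$$

The algorithm is tuned as in [CPC20, Appendix A.2]. For the loss $g$, this means $\eta=c\lambda_{\min}^{\star4/3}/\lambda_{\max}^{\star8/3}$ with a constant $0<c\le1/32$. We allow any $t_0\ge c_0\log d$, where $c_0$ is a large constant.

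## 3 Main results

Let $\Pi$ be the permutation matrix minimizing $\|U^{t_0}\Pi-U^\star\|_{\mathrm F}$. Set $\widehat U=U^{t_0}\Pi$ and $\widehat T=T(\widehat U)$.

### 3.1 Distributional guarantees

Define
$$a_{ij}:=U_i^\star\odot U_j^\star,\qquad G:=\sum_{i,j}a_{ij}a_{ij}^\top,\qquad \Sigma_k^\star:=\frac2p\,G^{-1}\Big(\sum_{i,j}\sigma_{ijk}^2a_{ij}a_{ij}^\top\Big)G^{-1}. \tag{5}$$

**Theorem 1 (Tensor factors).** *Under Assumptions 1–4, one can write $\widehat U-U^\star=Z+W$, where*
$$\|W\|_{2,\infty}=o\Big(\frac{\sigma_{\min}}{\lambda_{\max}^{\star2/3}\sqrt p}\Big)$$
*with probability $1-o(1)$. If the noise is Gaussian, then $Z_k\sim\mathcal N(0,\Sigma_k^\star)$ for every $k$. For general noise,*
$$\max_k\ \sup_{\mathcal A\subset\mathbb R^r\text{ convex}}\big|\mathbb P\{Z_k\in\mathcal A\}-\mathbb P\{\mathcal N(0,\Sigma_k^\star)\in\mathcal A\}\big|=o(1).$$

This is the main theorem of [CPC20] in its general form (Theorems 8 and 9 there). It includes their Theorems 1 and 2, in which $r,\mu=O(1)$.

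For a given entry $(i,j,k)$, put
$$h_m:=\mathbb 1_{\{m=i\}}a_{jk}+\mathbb 1_{\{m=j\}}a_{ik}+\mathbb 1_{\{m=k\}}a_{ij},\qquad v^\star_{ijk}:=\sum_m h_m^\top\Sigma_m^\star h_m.$$
This one formula covers both distinct and repeated indices.

**Theorem 2 (Tensor entries).** *Suppose in addition that, for a constant $c_4>0$,*
$$s_{ijk}:=\|a_{jk}\|+\|a_{ik}\|+\|a_{ij}\|\ge c_4\frac{\sigma_{\max}}{\lambda^\star_{\min}}\sqrt{\frac{\mu^5r^3\log^3d}{dp}}\;\lambda_{\max}^{\star2/3}. \tag{6}$$
*Then, with $\Phi$ the standard normal distribution function,*
$$\sup_{z\in\mathbb R}\Big|\mathbb P\Big\{\widehat T_{ijk}-T^\star_{ijk}\le z\sqrt{v^\star_{ijk}}\Big\}-\Phi(z)\Big|=o(1).$$

### 3.2 Confidence intervals

Define $\hat a_{ij}$, $\widehat G$ and $\hat h_m$ by substituting $\widehat U$ for $U^\star$. With the residuals $\widehat E=T^{\mathsf{obs}}-\widehat T$, the variance estimates of [CPC20] are
$$\widehat\Sigma_k:=\frac2{p^2}\,\widehat G^{-1}\Big(\sum_{i,j:\,(i,j,k)\in\Omega}\widehat E_{ijk}^2\hat a_{ij}\hat a_{ij}^\top\Big)\widehat G^{-1},\qquad \hat v_{ijk}:=\sum_m\hat h_m^\top\widehat\Sigma_m\hat h_m. \tag{7}$$

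**Theorem 3 (Coverage).** *Fix $z>0$. Under Assumptions 1–4, for every $l$ and $k$, the interval $\hat u_{l,k}\pm z(\widehat\Sigma_k)_{ll}^{1/2}$ contains $u^\star_{l,k}$ with probability $2\Phi(z)-1+o(1)$. Whenever (6) holds, the interval $\widehat T_{ijk}\pm z\hat v_{ijk}^{1/2}$ contains $T^\star_{ijk}$ with probability $2\Phi(z)-1+o(1)$.*

Theorems 2 and 3 are Theorems 10 and 11 of [CPC20].

## 4 Prior art

The three theorems are due to Cai, Poor and Chen [CPC20], whose proof is the only one we know of. We keep their linear term $X$. Once the expansion around $X$ is established, we also follow them in correcting the conditional covariance, applying Bentkus's theorem and linearizing the entries. What is new here is the proof of the expansion.

The algorithm and its estimation theory come from Cai, Li, Poor and Chen [CLPC22], who also proved local strong convexity of the noiseless loss. Lemma 1(a) below is a variant of that fact, which we prove directly. The argument of [CPC20] imports from [CLPC22] both the error bounds for the output and the closeness of all leave-one-out runs. We need only the error bound for $U^0$. The published proof of that bound does use leave-one-out arguments, and we do not reprove it.

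Leave-one-out analysis is the usual route to entrywise results for low-rank models [AFWZ20, MWCC20, CFMY19]. A trace of the idea remains in Appendix C.2, where we split the explicit sum $X$ into two parts. Ma and Xia [MX24] study a different, debiased estimator for Tucker tensors, and show that computational signal conditions can offset the dependence between a warm start and the data. For order three they use a leave-one-out type initialization. Recent analyses of locally initialized gradient descent for matrix models include [CX26, HG26].

Closest to us in method are Spokoiny's sup-norm expansions for perturbed optimization [Spo25a, Spo25b], which also exploit weak off-diagonal coupling in the Hessian. Deducing accuracy from stability and a small residual is a classical principle of numerical analysis, and $Y$ is a one-step estimator started at the truth.

## 5 Analysis

### 5.1 A more general theorem

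By rescaling, assume $\lambda^\star_{\max}=1$. Then $\eta\asymp1$ and $\eta\le1/4$. Put $\alpha=\kappa^{-4/3}/2$ and
$$L=\log d,\quad K=\mu rL,\quad b=\sqrt{\frac\mu d},\quad \tau=\frac{\sigma_{\max}}{\sqrt p},\quad \xi=\tau\sqrt{rL},\quad \gamma=\frac{d^{-1/4}}{L\sqrt K}.$$
In this notation, (4) gives
$$K^3\lesssim\sqrt d,\qquad \frac Lp\lesssim\frac{d^{3/2}}{K^4},\qquad \tau\lesssim\frac{d^{-3/4}}{K\sqrt r\,L}. \tag{8}$$
Incoherence and (8) imply
$$\|a_{ij}\|^2\le rb^4,\qquad \sqrt{rb^4L/p}\lesssim\gamma,\qquad drb^4\lesssim\gamma. \tag{9}$$
The off-diagonal part of $G=[\langle u_l^\star,u_s^\star\rangle^2]_{l,s}$ has norm at most $rb^2=o(1)$. So the eigenvalues of $G$ are of order $1$, and those of $\Sigma_k^\star$ are of order $\tau^2$.

Define
$$q_{ijk}:=p^{-1}\mathbb 1_{\{(i,j,k)\in\Omega\}},\qquad N_{ijk}:=q_{ijk}E_{ijk},\qquad X_k:=G^{-1}\sum_{i,j}N_{ijk}a_{ij}. \tag{10}$$

**Theorem 4 (Linear expansion from any warm start).** *Let Assumptions 1–4 hold and fix $C_0>0$. With high probability, simultaneously for all $U^0$ with $\|U^0-U^\star\|_{\mathsf{mix}}\le C_0d^{-1/2}$ and all $t\ge0$, the iterates (2) satisfy*
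$$\|U^t-U^\star-X\|_{\mathsf{mix}}\lesssim(1-\alpha\eta/2)^t\,d^{-1/2}+\tau/L.$$

### 5.2 Proof of the linear expansion

The derivative of $T(\cdot)$ at $U$ in the direction $V$ is
$$(J_UV)_{ijk}=\langle V_i,U_j\odot U_k\rangle+\langle V_j,U_i\odot U_k\rangle+\langle V_k,U_i\odot U_j\rangle.$$
Write $J_\star=J_{U^\star}$ and $R_{ijk}=q_{ijk}(T(U)-T^\star)_{ijk}-N_{ijk}$. Differentiating $g$ and using symmetry gives
$$\nabla g(U)_m=\sum_{i,j}R_{ijm}\,U_i\odot U_j,\qquad (\nabla^2g(U)V)_m=G_m(U)V_m+B_m(U)V, \tag{11}$$
where
$$G_m(U):=\sum_{i,j}q_{ijm}(U_i\odot U_j)(U_i\odot U_j)^\top,$$
$$B_m(U)V:=2\sum_{i,j}\Big[q_{ijm}\langle V_i,U_j\odot U_m\rangle\,U_i\odot U_j+R_{ijm}\,V_i\odot U_j\Big].$$
Let $\mathcal B:=\{U:\|U-U^\star\|_{\mathsf{mix}}\le(C_0+2)d^{-1/2}\}$. The following two lemmas are proved in Appendix C.

**Lemma 1 (Local geometry).** *With high probability, every $U\in\mathcal B$ satisfies:*

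*(a) $\alpha I\preceq\nabla^2g(U)\preceq4I$;*

*(b) $\|B_m(U)V\|\lesssim\gamma\|V\|_{\mathrm F}$ for all $m$ and $V$.*

**Lemma 2 (Near stationarity).** *With high probability, $\|X\|_{2,\infty}\lesssim\xi$ and $\|\nabla g(U^\star+X)\|_{\mathsf{mix}}\lesssim\tau/L$.*

**Proof of Theorem 4.** Let $H$ be an average of Hessians at points of $\mathcal B$. By Lemma 1(a), both $H$ and its diagonal $r\times r$ blocks $H_{mm}$ have spectrum in $[\alpha,4]$. Applying (11) and Lemma 1(b) to $V$ with its $m$-th row set to zero gives $\|(HV)_m-H_{mm}V_m\|\le C\gamma\|V\|_{\mathrm F}$. Hence
$$\|(I-\eta H)V\|_{\mathrm F}\le(1-\alpha\eta)\|V\|_{\mathrm F},$$
$$\|(I-\eta H)V\|_{2,\infty}\le(1-\alpha\eta)\|V\|_{2,\infty}+C\eta\gamma\|V\|_{\mathrm F}.$$
Since $\gamma=o(d^{-1/4})$, these combine to give
$$\|(I-\eta H)V\|_{\mathsf{mix}}\le(1-\alpha\eta/2)\|V\|_{\mathsf{mix}}.$$

Put $Y=U^\star+X$ and $\varepsilon_t=\|U^t-Y\|_{\mathsf{mix}}$. By Lemma 2 and (8), $\|X\|_{\mathsf{mix}}\lesssim d^{1/4}\xi=o(d^{-1/2})$. Thus $Y\in\mathcal B$ and $\varepsilon_0\le(C_0+1)d^{-1/2}$.

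Suppose that $\varepsilon_t\le(C_0+1)d^{-1/2}$. Then the segment from $Y$ to $U^t$ lies in $\mathcal B$. With $H$ the average Hessian on this segment,
$$U^{t+1}-Y=(I-\eta H)(U^t-Y)-\eta\nabla g(Y).$$
Lemma 2 now gives
$$\varepsilon_{t+1}\le(1-\alpha\eta/2)\,\varepsilon_t+C\eta\tau/L.$$
As $\tau=o(d^{-1/2})$, this keeps $\varepsilon_{t+1}\le(C_0+1)d^{-1/2}$. The recursion therefore holds for every $t$, and iterating it proves the theorem. ∎

### 5.3 Proof of the distributional guarantees

By Appendix A, for any fixed $\delta>0$, with probability at least $1-\delta$ some column permutation of the spectral estimate is a warm start for Theorem 4. Gradient descent commutes with column permutations. For $t_0\ge c_0\log d$, the lower bound on $\sigma_{\max}$ makes the geometric term in Theorem 4 at most $\tau/L$.

The permuted output is then within $O(\sqrt d\,\xi)=o(1)$ of $U^\star$ in Frobenius norm. Distinct columns of $U^\star$ are at distance $\gtrsim1$, so this permutation is $\Pi$. Since $\delta$ is arbitrary, with probability $1-o(1)$ we have
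$$\|\widehat U-U^\star-X\|_{2,\infty}\le\tau/\sqrt L,\qquad \|\widehat U-U^\star\|_{2,\infty}\lesssim\xi. \tag{12}$$

It remains to study sums of independent variables. We use Bentkus's theorem [Ben05]: if $y_1,\dots,y_n\in\mathbb R^r$ are independent and centered, and their sum has covariance $I$, then for every convex $\mathcal A$,
$$\Big|\mathbb P\Big\{\sum_\nu y_\nu\in\mathcal A\Big\}-\mathbb P\{\mathcal N(0,I)\in\mathcal A\}\Big|\lesssim r^{1/4}\sum_\nu\mathbb E\|y_\nu\|^3. \tag{13}$$

**Proof of Theorem 1.** Given $\Omega$, the vector $X_k$ is a sum of independent centered terms indexed by $i\le j$. Its conditional covariance is
$$S_k=\frac1p\,G^{-1}\Big(\sum_{i,j}(2-\mathbb 1_{\{i=j\}})\,q_{ijk}\sigma_{ijk}^2a_{ij}a_{ij}^\top\Big)G^{-1}.$$
Only the $d$ terms with $i=j$ distinguish $\mathbb ES_k$ from $\Sigma_k^\star$. By (9) and matrix Bernstein in the form of Lemma 3(b), w.h.p. for all $k$,
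$$\|\mathbb ES_k-\Sigma_k^\star\|+\|S_k-\mathbb ES_k\|\lesssim\gamma\tau^2. \tag{14}$$

Set $Z_k=\Sigma_k^{\star1/2}S_k^{-1/2}X_k$. On the exceptional event that $S_k$ is singular, set $Z_k=\Sigma_k^{\star1/2}(E_{llk}/\sigma_{llk})_{l\le r}$ instead. Positive definite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|/\sqrt{\lambda_{\min}(A)}$ [Sch92]. So (14) and Lemma 2 give
$$\|Z-X\|_{2,\infty}\lesssim\gamma\xi=o(\tau).$$
Together with (12), this proves the bound on $W$.

For Gaussian noise, the conditional law of $Z_k$ is $\mathcal N(0,\Sigma_k^\star)$ for every $\Omega$. This is therefore also its unconditional law.

For general noise, condition on any $\Omega$ satisfying (14), and let $y_{ij}$ be the independent summands of $S_k^{-1/2}X_k$. Each is $E_{ijk}$ times a fixed vector of norm $O(\sqrt r\,b^2/(p\tau))$. Since $\mathbb E|E_{ijk}|^3\lesssim\sigma_{\max}\sigma_{ijk}^2$, (9) gives $\mathbb E\|y_{ij}\|^3\lesssim\gamma\,\mathbb E\|y_{ij}\|^2$. The second moments sum to $r$, so the error in (13) is $O(r^{5/4}\gamma)=o(1)$. Averaging over $\Omega$ completes the proof. ∎

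**Proof of Theorem 2.** Write $s=s_{ijk}=\sum_m\|h_m\|$, so that $v^\star_{ijk}\asymp\tau^2s^2$. Condition (6) says that $s\gtrsim\tau b\mu^2(rL)^{3/2}$, which implies $b\xi^2=o(\tau s)$. By (12) and the Taylor bound (17),
$$\widehat T_{ijk}-T^\star_{ijk}=\Lambda+o(\tau s),\qquad \Lambda:=\sum_m\langle h_m,X_m\rangle,$$
with probability $1-o(1)$.

The statistic $\Lambda$ is a linear combination of the independent entries of $N$, with deterministic coefficients of size $O(s\sqrt r\,b^2)$. Two distinct rows of $X$ share only $d$ of these entries. Hence, by (9) and (14),
$$\operatorname{Var}\Lambda=\sum_mh_m^\top(\mathbb ES_m)h_m+O(\tau^2s^2drb^4)=(1+O(\gamma))\,v^\star_{ijk}.$$
The third absolute moment of each entry of $N$ is $O(\sigma_{\max}/p)$ times its variance. The error in the scalar case of (13) is therefore $O(\sqrt{rb^4/p})=o(1)$. ∎

### 5.4 Proof of the validity of the confidence intervals

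By (12), (15) and (16), with probability $1-o(1)$,
$$\max_{i,j}\|\hat a_{ij}-a_{ij}\|\lesssim b\xi,\qquad \max_{\Omega}|\widehat E_{ijk}-E_{ijk}|\le\|\widehat T-T^\star\|_\infty\lesssim\sqrt r\,b^2\xi.$$
Since $db\xi=\tau\sqrt{dK}\lesssim d^{-1/4}$, we get $\|\widehat G-G\|=o(1)$.

Fix $k$. Let $M$ and $\widehat M$ be the $d^2\times r$ matrices with rows $\sqrt{q_{ijk}}\,E_{ijk}a_{ij}^\top$ and $\sqrt{q_{ijk}}\,\widehat E_{ijk}\hat a_{ij}^\top$, respectively. With high probability $\|E\|_\infty\lesssim\sigma_{\max}\sqrt L$, and Lemma 3(a) gives $\sum_{i,j}q_{ijk}\lesssim d^2$. Therefore
$$\|\widehat M-M\|_{\mathrm F}\lesssim d\big(rb^4\xi+\sigma_{\max}\sqrt L\,b\xi\big)\lesssim\sigma_{\max}\big(\mu r\gamma+\sqrt L\,d^{-1/4}\big)=o(\sigma_{\max}).$$
The matrix $M^\top M$ has mean $\sum_{i,j}\sigma_{ijk}^2a_{ij}a_{ij}^\top$. By independence and $\sum_{i,j}\|a_{ij}\|^2\le r$,
$$\mathbb E\|M^\top M-\mathbb EM^\top M\|_{\mathrm F}^2\lesssim\frac{\sigma_{\max}^4}p\sum_{i,j}\|a_{ij}\|^4\lesssim r\gamma^2\sigma_{\max}^4=o(\sigma_{\max}^4).$$

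Since $\widehat\Sigma_k=(2/p)\widehat G^{-1}\widehat M^\top\widehat M\widehat G^{-1}$, it follows that $\|\widehat\Sigma_k-\Sigma_k^\star\|/\tau^2\to0$ in probability. Under (6) we also have $\|\hat h_m-h_m\|\lesssim b\xi=o(s_{ijk})$, so $\hat v_{ijk}/v^\star_{ijk}\to1$ in probability. Theorem 3 now follows from Theorems 1 and 2 and Slutsky's lemma. ∎

## 6 Discussion

After initialization, the distributional theory comes down to one bound on the Hessian and one evaluation of the gradient. Theorem 4 also applies to any other initializer that reaches the warm-start ball, and to data-dependent stopping after $c_0\log d$ steps. We have not revisited the Cramér–Rao bounds or the $\ell_2$ risk formulas of [CPC20].

The weight in (3) must exceed the coupling between rows, and it must also offset a factor $\sqrt d$ in the residual. This is why the argument needs about $d^{3/2}$ samples. It does not reach the information-theoretic sample size, even from a good start.

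## Appendix A. The initialization guarantee

The initialization [CLPC22, Algorithms 2 and 3] returns unit vectors $w^l$ and weights $\lambda_l$, and sets $u_l^0=\lambda_l^{1/3}w^l$. We use the guarantee for the retrieval of individual factors from [CLPC22, Section 5], written here with $\lambda^\star_{\max}=1$.

**Fact.** *Under the assumptions and tuning of Section 2, fix $\delta>0$. With probability at least $1-\delta$, after relabeling the factors, every $l$ satisfies*
$$\Big\|w^l-\frac{u_l^\star}{\|u_l^\star\|}\Big\|+\big|\lambda_l-\|u_l^\star\|^3\big|\lesssim\epsilon_1,\qquad \Big\|w^l-\frac{u_l^\star}{\|u_l^\star\|}\Big\|_\infty\lesssim\epsilon_2\sqrt{\frac{\mu r}d},$$
*where*
$$\epsilon_1=\frac{\mu rL}{d\sqrt p}+\tau L\sqrt{rd}+\sqrt{\frac{\mu rL}d},\qquad \epsilon_2=\frac{\mu^2rL^4}{d^{3/2}p}+\tau^2d^{3/2}L^4+L^2\epsilon_1.$$

By (8), $\epsilon_1\lesssim d^{-1/4}/K$ and $\epsilon_2\lesssim(\mu r)^{-2}$. Thus
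$$\|U^0-U^\star\|_{\mathrm F}\lesssim\sqrt r\,\epsilon_1\lesssim d^{-1/4},\qquad \|U^0-U^\star\|_{2,\infty}\lesssim rb\,\epsilon_2\lesssim d^{-1/2}.$$
This is the warm-start condition of Theorem 4.

**Remark.** The proof does not depend on the exact form of $\epsilon_1$ and $\epsilon_2$, because the main theorem of [CLPC22] can replace the Fact. With probability $1-\delta$, that theorem bounds the relative Frobenius and $\ell_{2,\infty}$ errors of $U^t$, up to permutation, by $O(\varrho^t+\tau\sqrt{dL})$ for all $t\le d^5$, with a constant $\varrho<1$. By (8), the iterate at $t=\lceil\frac12c_0\log d\rceil$ is then a warm start, and Theorem 4 applies from there.

## Appendix B. Preliminary facts

### B.1 Deterministic bounds

Introduce the weights $\omega_k:=1+(d/r)\|U_k^\star\|^2$. They satisfy $1\le\omega_k\le2\mu$ and $\sum_k\omega_k\le2d$. They serve only to track powers of $\mu$, and can be ignored when $\mu=O(1)$.

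Let $U=U^\star+\Delta\in\mathcal B$, so that $\|\Delta\|_{2,\infty}\lesssim d^{-1/2}$ and $\|\Delta\|_{\mathrm F}\lesssim d^{-1/4}$. The triangle inequality and expansion of the products give
$$\|U\|_\infty\lesssim b,\qquad \|U_k\|^2\lesssim\frac{r\omega_k}d,\qquad \|U_i\odot U_j-a_{ij}\|\lesssim b(\|\Delta_i\|+\|\Delta_j\|), \tag{15}$$
$$|(T(U)-T^\star)_{ijk}|\lesssim\sqrt r\,b^2(\|\Delta_i\|+\|\Delta_j\|+\|\Delta_k\|), \tag{16}$$
$$\|T(U)-T^\star-J_\star\Delta\|_\infty\lesssim b\|\Delta\|_{2,\infty}^2. \tag{17}$$

### B.2 Concentration

In the sums below, triples that are permutations of one another are grouped together. The groups are independent and have at most six members. Put $D:=d+L/p$. By (8), $D\lesssim d^{3/2}/K^3$.

**Lemma 3 (Sampling).** *(a) With high probability, for all values of the free indices,*
$$\sum_kq_{ijk}\lesssim D,\qquad \sum_kq_{ijk}\omega_k\lesssim\frac{d^{3/2}}{K^3},\qquad \sum_{j,k}q_{ijk}\omega_k\lesssim d^2.$$
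*(b) Let $A_{ijk}$ be fixed positive semidefinite matrices of order at most $d^2$, with $\|A_{ijk}\|\lesssim rb^4$ and $\|\sum A_{ijk}\|\lesssim1$. Then w.h.p. $\|\sum(q_{ijk}-1)A_{ijk}\|\lesssim\gamma$.*

*Proof.* By Chernoff's inequality, a sum $S$ of independent variables in $[0,M]$ is $O(\mathbb ES+ML)$ w.h.p. The three sums in (a) are thus of order at most $d+L/p$, $d+\mu L/p$ and $d^2+\mu L/p$. Now apply (8).

By matrix Bernstein [Tro12], independent centered symmetric matrices $F_\nu$ of order at most $d^2$, with $\|F_\nu\|\le M$ and $\|\sum\mathbb EF_\nu^2\|\le v$, satisfy $\|\sum F_\nu\|\lesssim\sqrt{vL}+ML$ w.h.p. In (b), both $M$ and $v$ are $O(rb^4/p)$. Now apply (9). ∎

From now on we condition on $\Omega$ when bounding the noise. For any array $(c_{ijk})$ determined by $\Omega$, Assumption 2 shows that
$$\sum N_{ijk}c_{ijk}\ \text{ is sub-Gaussian with variance proxy }\ O\Big(\tau^2\sum q_{ijk}c_{ijk}^2\Big). \tag{18}$$
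Let $N_m=(N_{ijm})_{i,j}$ denote the $m$-th slice of $N$.

**Lemma 4 (Noise).** *With high probability, for all $z\in\mathbb R^d$,*
$$\text{(a)}\ \ \Big\|\sum_mz_mN_m\Big\|\lesssim\tau d^{5/4}\|z\|_\infty,\qquad\text{(b)}\ \ \max_m\|N_mz\|\lesssim\tau d\sqrt L\,\|z\|_\infty.$$

*Proof.* By convexity it suffices to consider $z\in\{\pm1\}^d$. For fixed $z$ and unit vectors $y,y'$, both $\sum_mz_m\,y^\top N_my'$ and $y^\top N_mz$ have variance proxy $O(\tau^2D)$, by (18) and Lemma 3(a). The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$, and restricting to such nets changes the norms by at most a factor of two.

For (a), a union bound over $2^d9^{2d}$ choices gives $O(\tau\sqrt{dD})=O(\tau d^{5/4})$.

For (b), Lemma 3(a) shows that each slice has $O(pd^2)$ observed entries. Given $\Omega$, it is therefore supported on a fixed set of $O(n)$ rows and columns, where $n=\min\{d,pd^2\}\gtrsim\sqrt d$. A union bound over $e^{O(n)}$ choices gives $O(\tau\sqrt{nD})$. Finally, $nD\le d\cdot d+pd^2\cdot L/p\lesssim d^2L$. ∎

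## Appendix C. Proof of auxiliary lemmas: the linear expansion

### C.1 Proof of Lemma 1

Let $U=U^\star+\Delta\in\mathcal B$ and $\|V\|_{\mathrm F}=1$. None of the events used below depends on $U$ or $V$.

**Part (a).** Write $\|A\|_q^2=\sum q_{ijk}A_{ijk}^2$. By (11) and symmetry,
$$\langle V,\nabla^2g(U)V\rangle=\frac13\|J_UV\|_q^2+2\sum_{i,j,k}R_{ijk}\langle V_i\odot V_j,U_k\rangle. \tag{19}$$
Its expectation at $U=U^\star$ is
$$\frac13\|J_\star V\|_{\mathrm F}^2=\sum_{l,s=1}^r\Big[\langle v_l,v_s\rangle\langle u_l^\star,u_s^\star\rangle^2+2\langle v_l,u_s^\star\rangle\langle u_l^\star,v_s\rangle\langle u_l^\star,u_s^\star\rangle\Big].$$
The terms with $l=s$ sum to a number in $[2\alpha,3]$. The others contribute at most $3b(\sum_l\|v_l\|)^2\le3rb=o(1)$ in absolute value.

Each functional $V\mapsto(J_\star V)_{ijk}$ has squared norm at most $9rb^4$. So Lemma 3(b) gives $\|J_\star V\|_q^2=\|J_\star V\|_{\mathrm F}^2+O(\gamma)$, uniformly in $V$. It remains to compare (19) with $\frac13\|J_\star V\|_q^2$.

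By Lemma 3(a),
$$\sum_{i,j,k}q_{ijk}\|V_i\|^2\lesssim d^2,\qquad \sum_{i,j,k}q_{ijk}\|\Delta_i\|^2\|V_j\|^2\lesssim D\|\Delta\|_{\mathrm F}^2\lesssim\frac d{K^3}.$$
The second bound and (15) give
$$\|(J_U-J_\star)V\|_q^2\lesssim b^2d/K^3=o(1).$$
Both bounds, (16) and Cauchy–Schwarz give
$$\sum_{i,j,k}q_{ijk}\,|(T(U)-T^\star)_{ijk}|\,|\langle V_i\odot V_j,U_k\rangle|\lesssim\sqrt r\,b^3\sqrt{\frac d{K^3}}\;d\le L^{-3/2}.$$
In applying Cauchy–Schwarz, we pair each factor of $\Delta$ with a factor of $V$ carrying a different summation index.

Finally, Lemma 4(a) bounds the noise term in (19):
$$\Big|\sum_lv_l^\top\Big(\sum_ku_{l,k}N_k\Big)v_l\Big|\lesssim\tau d^{5/4}b=o(1).$$
Hence (19) lies in $[2\alpha-o(1),\,3+o(1)]$, which proves (a).

**Part (b).** By (15) and (16), both
$$\|\langle V_i,U_j\odot U_m\rangle\,U_i\odot U_j\|\qquad\text{and}\qquad |(T(U)-T^\star)_{ijm}|\,\|V_i\odot U_j\|$$
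are $O(b^2r\omega_j\|V_i\|/d)$. By Cauchy–Schwarz and Lemma 3(a), the part of $B_m(U)V$ not involving $N$ has norm at most a constant times
$$\frac{b^2r}d\Big[\sum_i\Big(\sum_jq_{ijm}\omega_j\Big)^2\Big]^{1/2}\lesssim\frac{\mu r}{d^2}\Big[\frac{d^{3/2}}{K^3}\cdot d^2\Big]^{1/2}=\gamma.$$
The remaining part has $l$-th coordinate $-2v_l^\top N_mu_l$. By Lemma 4(b) and (8), its norm is $O(\tau d\sqrt L\,b)=O(\tau\sqrt{\mu dL})=O(\gamma)$. ∎

### C.2 Proof of Lemma 2

**Size of $X$.** Lemma 3(b) gives $\|G_k(U^\star)-G\|\lesssim\gamma$ for all $k$. For any fixed $V$,
$$\langle X,V\rangle=\sum_{i,j,k}N_{ijk}\langle a_{ij},G^{-1}V_k\rangle.$$
By (18), its variance proxy given $\Omega$ is at most a constant times
$$\tau^2\sum_kV_k^\top G^{-1}G_k(U^\star)G^{-1}V_k\lesssim\tau^2\|V\|_{\mathrm F}^2. \tag{20}$$
The same bound holds if some triples are omitted from the sum. In particular, w.h.p. $\|X\|_\infty\lesssim\tau\sqrt L$. Hence $\|X\|_{2,\infty}\lesssim\xi$ and $Y=U^\star+X\in\mathcal B$.

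**Decomposition.** Substitute $Y$ into (11) and use $\sum_{i,j}N_{ijm}a_{ij}=GX_m$. This gives the identity
$$\nabla g(Y)_m=(G_m(U^\star)-G)X_m+B_m(U^\star)X+Q_m-P_m, \tag{21}$$
where
$$Q_m:=\sum_{i,j}q_{ijm}\Big[(T(Y)-T^\star)_{ijm}\,Y_i\odot Y_j-(J_\star X)_{ijm}\,a_{ij}\Big],\qquad P_m:=\sum_{i,j}N_{ijm}\,X_i\odot X_j.$$
Put $\rho:=\tau d^{-1/4}/L=\sqrt\mu\,\gamma\xi$. We show that each of the first three terms in (21) is $O(\rho\sqrt{\omega_m})$. The first is $O(\gamma\xi)$ by the bounds just proved.

**The term $B_m(U^\star)X$.** Split $X=X'+X''$, where $X'$ collects the terms of (10) whose triple contains $m$.

The map $B_m(U^\star)$ is determined by $\Omega$ and $N_m$. Given $\Omega$, it is therefore independent of $X''$. Apply (20) to each of the $r$ coordinates of $B_m(U^\star)X''$ and use Lemma 1(b). This gives $\|B_m(U^\star)X''\|\lesssim\gamma\xi$ w.h.p.

As for $X'$, we have $X'_m=X_m$. For $k\ne m$, with $e_m$ the $m$-th standard basis vector,
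$$(GX'_k)_l=u^\star_{l,m}\big[N_m(2u_l^\star-u^\star_{l,m}e_m)\big]_k.$$
Lemma 4(b) then gives
$$\|X'\|_{\mathrm F}\lesssim\xi+\|U_m^\star\|\,\tau d\sqrt L\,b\lesssim\xi\sqrt{\mu\omega_m}.$$
By Lemma 1(b), $\|B_m(U^\star)X'\|\lesssim\rho\sqrt{\omega_m}$.

**The term $Q_m$.** The bracket in its definition equals
$$(T(Y)-T^\star-J_\star X)_{ijm}\,Y_i\odot Y_j+(J_\star X)_{ijm}\,(Y_i\odot Y_j-a_{ij}).$$
By (15), each of $\|Y_i\odot Y_j\|$, $\|a_{ij}\|$, $\|a_{im}\|$ and $\|a_{jm}\|$ is $O(b\sqrt{r/d}\,(\omega_i+\omega_j))$. With (15) and (17), this bounds the bracket by $O(b^2\xi^2\sqrt{r/d}\,(\omega_i+\omega_j))$. Lemma 3(a) and (8) yield
$$\|Q_m\|\lesssim b^2\xi^2\sqrt{r/d}\;d^2=\tau^2K\sqrt{rd}\lesssim\rho.$$

Since $\max_m\omega_m\le2\mu$ and $\sum_m\omega_m\le2d$, the first three terms of (21) form a matrix of mixed norm $O(\rho(\sqrt\mu+d^{1/4}))=O(\tau/L)$.

**The term $P$.** The columns of $X$ satisfy $\|x_l\|_\infty\|x_l\|\lesssim\tau^2L\sqrt d$. The $(m,l)$ entry of $P$ is $x_l^\top N_mx_l$, which Lemma 4(b) bounds by $O(\tau^3d^{3/2}L^{3/2})$. The $l$-th column of $P$ is $(\sum_kx_{l,k}N_k)x_l$, whose norm Lemma 4(a) bounds by $O(\tau^3d^{7/4}L)$. By (8),
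$$\|P\|_{\mathsf{mix}}\lesssim\sqrt r\,\tau^3d^{3/2}L^{3/2}\lesssim\tau/L.$$
Adding the two contributions gives $\|\nabla g(Y)\|_{\mathsf{mix}}\lesssim\tau/L$. ∎
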